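# Core Sets for the Constrained Minimum Enclosing Ball by a Single Weight Exchange

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maximum margin discriminant analysis (MMDA) can be scaled to large data sets by reducing it to a minimum enclosing ball (MEB) problem whose center is confined to a subspace. Tsang, Kocsor, and Kwok showed that this problem has core sets of size $2/\epsilon$. The usual proofs of such bounds follow a greedy algorithm and solve a recurrence for its progress. In this paper, we give a direct proof. We take a distribution of largest variance on at most $k$ points, move the whole weight of one point to the furthest point, and add the $k$ resulting inequalities. No half-space lemma, duality theorem, or recurrence is needed. The size also improves to the optimal $\lceil 1/\epsilon\rceil$. For completeness, we derive the $(1+\epsilon)^2$ approximation ratio and the linear running time of the core vector machine as well.**

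***Index Terms*—Core sets, core vector machines, exchange arguments, minimum enclosing ball (MEB).**

## I. Introduction

Training a kernel method usually means solving a quadratic program with one variable for each pattern. When patterns are plentiful, it helps to know that a few of them nearly determine the solution. Such a subset is called a *core set*.

For the minimum enclosing ball (MEB) problem, Bădoiu, Har-Peled, and Indyk [1] found core sets of size $O(1/\epsilon^2)$, and Bădoiu and Clarkson [2] reduced the size to $\lceil 2/\epsilon\rceil$. The core vector machine (CVM) [3] applies their greedy algorithm to kernel methods. Tsang, Kocsor, and Kwok [4] extended it to maximum margin discriminant analysis (MMDA), where the center must satisfy orthogonality constraints. Their main result [4, Th. 1] is that $2/\epsilon$ points still suffice.

The proof in [2], which [4] adapts, has three stages. A half-space lemma shows that the center cannot move far unless the radius grows. This is balanced against the triangle inequality to bound the progress of one iteration. Finally, a nonlinear recurrence is solved. The first stage can be replaced by strong convexity, or the whole argument can be recast in the dual as an analysis of the Frank–Wolfe method [5], [6]. However, both variants retain the progress estimate and the recurrence.

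A second approach gives the optimal size $\lceil 1/\epsilon\rceil$ for unconstrained balls [7]. It considers a subset that cannot be improved by adding one point and deleting another. The gain from the addition is bounded as before, and the loss from the deletion is bounded by a separate result on the facets of a simplex. Related arguments using away steps appear in [5] and [8].

In this paper, we keep the idea of an unimprovable subset from [7], but carry out the addition and the deletion as one transfer of weight. Its effect can be computed exactly, so there is no gain or loss to estimate. The ingredients have precedents. The connection between enclosing balls and maximum variance is classical (see [9]). Transferring weight between two points is the step of the Mitchell–Dem'yanov–Malozemov algorithm and of the SWAP method [10]. Adding up exchange inequalities is a familiar way to analyze local search, for example in optimal design [11]. Our contribution is to observe that together they prove the core set theorem in a few lines. We know of no earlier proof of this form.

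Sections II and III recall the constrained MEB problem and the CVM. Section IV presents the method and states the results, and Section V concludes. All proofs are given in full in Appendices I–III, and none relies on a cited result.

Throughout, $B(\mathbf c,R)$ is the closed ball with center $\mathbf c$ and radius $R$. A *weighting* of a finite set assigns nonnegative weights with sum one to its points. Its *support* is the set of points with positive weight.

## II. The Constrained MEB Problem

Suppose that there are $m$ training patterns and that $s$ MMDA features have been extracted. The next feature is obtained from the following problem [4, eq. (19)]:

$$
\min_{R,\ \mathbf c\in V}\ R^2\qquad\text{s.t.}\quad \|\mathbf z-\mathbf c\|^2\le R^2\quad\text{for all }\mathbf z\in\mathcal S. \tag{1}
$$

Here, $\mathcal S$ consists of the augmented feature vectors $\mathbf z_i=(\tilde\varphi(\mathbf x_i),\delta_i)$, $i=1,\dots,m$. The subspace $V$ consists of the vectors $(\mathbf v,0)$ with $\mathbf v$ orthogonal to the earlier directions $\tilde{\mathbf u}_1,\dots,\tilde{\mathbf u}_s$.

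We use only that $\mathcal S$ is a nonempty finite subset of a real Hilbert space and that $V$ is a closed subspace. Let $\mathbf P$ be the orthogonal projection onto $V$.

For nonempty $\mathcal T\subseteq\mathcal S$, let $\mathrm{MEB}(\mathcal T)=B(\mathbf c_{\mathcal T},r_{\mathcal T})$ be the smallest ball that contains $\mathcal T$ and has its center in $V$. Its existence and uniqueness are standard, and are also shown in the proof of Lemma 1. Clearly, $r_{\mathcal T}\le r_{\mathcal S}$. The quality of $\mathcal T$ is measured by

$$
d_{\mathcal T}=\max_{\mathbf y\in\mathcal S}\|\mathbf y-\mathbf c_{\mathcal T}\|\ \ge\ r_{\mathcal S}.
$$

In this notation, [4, Th. 1] asserts that some $\mathcal T\subseteq\mathcal S$ satisfies

$$
|\mathcal T|\le 2/\epsilon\qquad\text{and}\qquad d_{\mathcal T}\le(1+\epsilon)\,r_{\mathcal S}. \tag{2}
$$

Since $\mathcal T$ is nonempty, it is understood that $0<\epsilon\le2$.

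## III. Core Vector Machines

Algorithm 1 is the CVM for problem (1). We abbreviate $\mathbf c_{\mathcal S_t}$, $r_{\mathcal S_t}$, and $d_{\mathcal S_t}$ to $\mathbf c_t$, $R_t$, and $d_t$.

**Algorithm 1: CVM for the constrained MEB**

1. Choose a nonempty $\mathcal S_0\subseteq\mathcal S$ and set $t=0$.
2. Compute $\mathrm{MEB}(\mathcal S_t)$. If $d_t\le(1+\epsilon)R_t$, stop.
3. Form $\mathcal S_{t+1}$ by adding to $\mathcal S_t$ a point of $\mathcal S$ furthest from $\mathbf c_t$.
4. Replace $t$ by $t+1$ and return to step 2.

The algorithm plays no part in our proof of (2). We return to it in Section IV-C.

## IV. Core Sets by Weight Exchange

### A. Variance of a Weighting

For a weighting $\alpha$ of $\mathcal S$, define its center and its variance about that center by

$$
\mathbf c_\alpha=\mathbf P\sum_{\mathbf z}\alpha_{\mathbf z}\mathbf z,\qquad F(\alpha)=\sum_{\mathbf z}\alpha_{\mathbf z}\|\mathbf z-\mathbf c_\alpha\|^2 .
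$$

Our only tool is the bias–variance identity

$$
\sum_{\mathbf z}\alpha_{\mathbf z}\|\mathbf z-\mathbf x\|^2=F(\alpha)+\|\mathbf x-\mathbf c_\alpha\|^2\qquad\text{for all }\mathbf x\in V. \tag{3}
$$

To verify it, expand the left side about $\mathbf c_\alpha$. The cross term vanishes because $\sum_{\mathbf z}\alpha_{\mathbf z}\mathbf z-\mathbf c_\alpha$ is orthogonal to $V$, while $\mathbf c_\alpha-\mathbf x\in V$.

### B. Size of the Core Set

Maximize $F$ over the weightings supported on at most $k$ points. The support of a maximizer is the desired core set.

*Theorem 1:* For every integer $k\ge1$, there is a nonempty $\mathcal T\subseteq\mathcal S$ with $|\mathcal T|\le k$ such that

$$
(k-1)\,d_{\mathcal T}^2\le(k+1)\,r_{\mathcal T}^2 \tag{4}
$$

and

$$
d_{\mathcal T}\le\Big(1+\frac1k\Big)r_{\mathcal S}. \tag{5}
$$

The proof is in Appendix I. Taking $k=\lceil1/\epsilon\rceil$ in (5) gives (2) for every $0<\epsilon\le2$, since $\lceil1/\epsilon\rceil\le2/\epsilon$ in this range.

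The exchange argument proves (4), and (5) is a short refinement. For $\epsilon\le2/3$, even the refinement is unnecessary. Indeed, $k=\lceil1/\epsilon\rceil+1$ is then at most $2/\epsilon$, and (4) gives

$$
d_{\mathcal T}\le\sqrt{\frac{k+1}{k-1}}\;r_{\mathcal T}\le\frac{k}{k-1}\,r_{\mathcal T}\le(1+\epsilon)\,r_{\mathcal T}.
$$

This is stronger than (2), because the radius on the right is that of the core set itself. Such core sets are called *center-conform* in [12].

Neither bound can be improved, as the usual simplex example [7] shows. Let $V=\mathbb R^{k+1}$, and let $\mathcal S$ be its standard basis. Then $r_{\mathcal S}^2=k/(k+1)$, and any $j\le k$ of the points have $r_{\mathcal T}^2=1-1/j$ and $d_{\mathcal T}^2=1+1/j$. The best choice is $j=k$, which gives equality in both (4) and (5).

### C. Properties of the CVM Algorithm

The remaining results concern Algorithm 1. Their proofs follow [2]–[5], and we claim no novelty for them. The first is [4, Th. 2], and is proved in Appendix II.

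*Theorem 2:* For every $\epsilon\ge0$, Algorithm 1 stops at some iteration $\tau$, and the optimal value $p^*=r_{\mathcal S}^2$ of (1) satisfies

$$
R_\tau^2\le p^*\le(1+\epsilon)^2R_\tau^2 .
$$

For $\epsilon=0$, the algorithm returns the exact solution.

The next result shows that the algorithm itself visits a set satisfying (2). It is proved in Appendix III.

*Theorem 3:* Let $0<\epsilon\le2$. Some iterate with $t\le2/\epsilon-1$ satisfies $d_t\le(1+\epsilon)r_{\mathcal S}$. If $\mathcal S_0$ is a single point, this $\mathcal S_t$ therefore satisfies (2). Moreover, $\tau\le4/\epsilon+2$.

In the cost model of [4], with $|\mathcal S_0|=O(1)$, iteration $t$ takes $O((t+s)m+(t+s)^3)$ time and $O((t+s)^2)$ working space. Theorem 3 thus gives total time

$$
O\!\left(\frac m\epsilon\Big(\frac1\epsilon+s\Big)+\frac1\epsilon\Big(\frac1\epsilon+s\Big)^3\right)
$$

and working space $O((1/\epsilon+s)^2)$. The former is linear in $m$, and the latter does not depend on $m$.

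The discussion after [4, Th. 1] speaks of convergence within $2/\epsilon$ iterations. This holds in the sense of the first assertion of Theorem 3. The stopping test, which uses $R_t$ in place of $r_{\mathcal S}$, can take longer. For example, let $V=\mathbb R^2$, $\mathcal S=\{\mathbf 0,\mathbf e_1,\mathbf e_2,-\mathbf e_2\}$, $\mathcal S_0=\{\mathbf 0\}$, and $\epsilon=1$. The algorithm may insert the other points in the order listed, with $d_1/R_1=d_2/R_2=\sqrt5>2$. Then $\tau=3>2/\epsilon$. We do not determine the best constant in the stopping time for small $\epsilon$.

## V. Conclusion

We proved the core set theorem for the constrained MEB problem from one identity and one exchange inequality. Small transfers of weight identify the MEB of the support, and full transfers bound the distance to every other point. The constraints of MMDA enter only through the projection $\mathbf P$ and need no case analysis. The resulting core set is about half the size of that in [4]. When $V$ is the whole space, the argument also gives a short proof of the optimal bound of [7].

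## Appendix I. Proof of Theorem 1

*Proof of (4):* The weightings of $\mathcal S$ supported on at most $k$ points form a compact set. Let $\alpha$ maximize $F$ on this set, let $\mathcal T$ be its support, and put $\mathbf c=\mathbf c_\alpha$ and $r=\sqrt{F(\alpha)}$.

Move weight $\lambda\in(0,\alpha_{\mathbf z}]$ from a point $\mathbf z\in\mathcal T$ to a point $\mathbf y\in\mathcal S$. The new weighting $\beta$ has $\mathbf c_\beta-\mathbf c=\lambda\mathbf P(\mathbf y-\mathbf z)$. Hence (3), applied to $\beta$ with $\mathbf x=\mathbf c$, gives

$$
F(\beta)=r^2+\lambda\big(\|\mathbf y-\mathbf c\|^2-\|\mathbf z-\mathbf c\|^2\big)-\lambda^2\|\mathbf P(\mathbf y-\mathbf z)\|^2 .
$$

Whenever $\beta$ is supported on at most $k$ points, we have $F(\beta)\le r^2$, that is,

$$
\|\mathbf y-\mathbf c\|^2-\|\mathbf z-\mathbf c\|^2\le\lambda\,\|\mathbf P(\mathbf y-\mathbf z)\|^2 . \tag{6}
$$

*1) Small transfers:* If $\mathbf y\in\mathcal T$, the support does not grow, so we may let $\lambda\to0$ in (6). All points of $\mathcal T$ are therefore equally far from $\mathbf c$, and this distance is $r$ by the definition of $F$. By (3), no other $\mathbf x\in V$ is within $r$ of all of them. Thus, $\mathrm{MEB}(\mathcal T)=B(\mathbf c,r)$. If $|\mathcal T|<k$, the same limit is allowed for every $\mathbf y\in\mathcal S$. Then $\mathcal S\subseteq B(\mathbf c,r)$, and (4) holds.

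*2) Full transfers:* Suppose that $|\mathcal T|=k$, and let $\mathbf y\in\mathcal S$ be furthest from $\mathbf c$. The choice $\lambda=\alpha_{\mathbf z}$ does not increase the size of the support. Adding (6) over all $\mathbf z\in\mathcal T$, we obtain

$$
\begin{aligned}
k\,(d_{\mathcal T}^2-r^2)&\le\sum_{\mathbf z}\alpha_{\mathbf z}\|\mathbf P(\mathbf y-\mathbf z)\|^2\le\sum_{\mathbf z}\alpha_{\mathbf z}\|\mathbf P\mathbf y-\mathbf z\|^2\\
&=r^2+\|\mathbf P\mathbf y-\mathbf c\|^2\le r^2+d_{\mathcal T}^2 .
\end{aligned}
$$

The equality is (3). The last two inequalities hold because $\mathbf P$ fixes $\mathbf P\mathbf y$ and $\mathbf c$ and does not increase distances. Rearranging gives (4). ∎

To pass from (4) to (5), we use the following inequality. For unconstrained balls it goes back to [2]; see also [13, Lemma 2.1] for the bound (8) in its proof.

*Lemma 1:* Let $\emptyset\ne\mathcal A\subseteq\mathcal C\subseteq\mathcal S$ and $\rho\ge r_{\mathcal A}$. If some point of $\mathcal C$ is at distance at least $\rho$ from $\mathbf c_{\mathcal A}$, then

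$$
\rho^2+r_{\mathcal A}^2\le2\rho\,r_{\mathcal C}. \tag{7}
$$

*Proof:* Step 1 above, applied to $\mathcal A$ in place of $\mathcal S$ and with $k>|\mathcal A|$, gives a weighting $\alpha$ of $\mathcal A$ with $\mathcal A\subseteq B(\mathbf c_\alpha,\sqrt{F(\alpha)})$. By (3), this ball is the unique MEB of $\mathcal A$. Taking $\mathbf x=\mathbf c_{\mathcal C}$ in (3) then gives

$$
r_{\mathcal A}^2+\|\mathbf c_{\mathcal C}-\mathbf c_{\mathcal A}\|^2\le r_{\mathcal C}^2. \tag{8}
$$

If $\rho\le r_{\mathcal C}$, then (7) is immediate. Otherwise, the triangle inequality gives $\|\mathbf c_{\mathcal C}-\mathbf c_{\mathcal A}\|\ge\rho-r_{\mathcal C}>0$, and substitution in (8) yields (7). ∎

*Proof of (5):* By (4), and by Lemma 1 with $\mathcal A=\mathcal T$, $\mathcal C=\mathcal S$, and $\rho=d_{\mathcal T}$,

$$
2k\,d_{\mathcal T}^2\le(k+1)(d_{\mathcal T}^2+r_{\mathcal T}^2)\le2(k+1)\,d_{\mathcal T}\,r_{\mathcal S}.
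$$

If $d_{\mathcal T}=0$, there is nothing to prove. Otherwise, divide by $2k\,d_{\mathcal T}$. ∎

## Appendix II. Proof of Theorem 2

Each inserted point lies outside $B(\mathbf c_t,R_t)$, and hence outside $\mathcal S_t$. As $\mathcal S$ is finite, the algorithm stops. Since $\mathcal S_\tau\subseteq\mathcal S\subseteq B(\mathbf c_\tau,(1+\epsilon)R_\tau)$ and $\mathbf c_\tau\in V$, we have $R_\tau\le r_{\mathcal S}\le(1+\epsilon)R_\tau$. For $\epsilon=0$, the ball $B(\mathbf c_\tau,R_\tau)$ is thus feasible and optimal for (1). ∎

## Appendix III. Proof of Theorem 3

Let $n=\lfloor2/\epsilon\rfloor\ge1$. If $\tau<n$, all the assertions hold with $t=\tau$. Assume therefore that $\tau\ge n$, and put $\rho=\min_{t<n}d_t$. Then $\rho\ge r_{\mathcal S}$, and $\rho>0$ because the stopping test fails for all $t<n$.

Write $x_t=R_t/\rho$. Lemma 1, applied to $\mathcal S_t\subseteq\mathcal S_{t+1}$, gives the recurrence of [2]:

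$$
x_{t+1}\ge\frac{1+x_t^2}{2}\qquad(0\le t<n).
$$

It follows that $x_t\ge1-2/(t+3)$ for $1\le t\le n$. Indeed, $x_1\ge1/2$, and inductively

$$
x_{t+1}\ge1-\frac2{t+3}+\frac2{(t+3)^2}\ge1-\frac2{t+4}.
$$

Taking $t=n$, we obtain

$$
r_{\mathcal S}\le\rho\le\Big(1+\frac2{n+1}\Big)R_n\le(1+\epsilon)R_n\le(1+\epsilon)r_{\mathcal S}. \tag{9}
$$

Thus, some $t\le n-1$ has $d_t\le(1+\epsilon)r_{\mathcal S}$. If $|\mathcal S_0|=1$, then $|\mathcal S_t|=t+1\le2/\epsilon$.

For $n\le t<\tau$, Lemma 1 with $(1+\epsilon)R_t$ in place of $\rho$ gives

$$
R_{t+1}-R_t\ge\frac{\epsilon^2R_t}{2(1+\epsilon)}\ge\frac{\epsilon^2R_n}{2(1+\epsilon)}>0.
$$

By (9), these increments total at most $r_{\mathcal S}-R_n\le\epsilon R_n$. Hence, $\tau-n\le2(1+\epsilon)/\epsilon$, and so $\tau\le4/\epsilon+2$. ∎
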